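# Near-Optimal Width Bounds for ReLU Networks on Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Li (2025) showed that two sine units can add $m$ tokens modulo $p$, whereas a two-layer ReLU network needs width at least $(m-p)/(p+2)$. That bound is vacuous for $p\ge m$. We determine the ReLU width up to a subpolynomial factor for every modulus. Width $2m$ always suffices, and width $\Omega(m/\sqrt{\log p\,\log\log p})$ is necessary. Using a recent hypercube slicing theorem of Xie, we also prove a lower bound $m^{1-o(1)}$ that does not depend on $p$. For approximate computation we obtain the exact order: any accuracy bounded away from both chance and one takes width $\Theta(\sqrt m)$, uniformly in $p$. Hence every fixed ReLU network, with or without bias, loses its advantage over guessing as the length grows. All lower bounds allow arbitrary real weights.

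## 1 Introduction

Modular addition is a common test of how an activation function affects what a small network can represent. In the model of Huang and Li (2025), a two-layer network receives the counts of $m$ tokens from $\{0,\dots,p-1\}$ and must output their sum modulo $p$. Their central result separates two activations: width $2$ is enough for sine, while ReLU needs width at least $(m-p)/(p+2)$.

This leaves the size of the separation largely undetermined. The lower bound deteriorates linearly in $p$, and it concerns only networks that never err. The ReLU construction in the same paper has width $p\,m^{O(m)}$. We therefore ask:

<p align="center"><i>How many ReLU units does modular addition take, and does the modulus matter?</i></p>

The earlier lower bound follows a line of inputs. On such a line, an affine classifier can label $p$ consecutive points correctly, which explains the lost factor $p$. We work in higher dimension, where four free tokens already defeat every affine classifier. The difficulty is then to place those tokens where no hidden unit switches.

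Our results are as follows.

1. **Nearly tight exact width.** Width $2m$ suffices for every $p$ (Thm. 4.1). In the lower bound, the loss $p$ is replaced by $\sqrt{\log p\,\log\log p}$ (Thm. 4.2).

2. **A lower bound uniform in the modulus.** Width $\Omega(m\,e^{-C\sqrt{\log m}})$ is necessary however large $p$ is (Thm. 4.3). This is our only result that relies on the preprint of Xie (2026).

3. **Tight width for approximate computation.** A constant advantage over guessing requires width $\Omega(\sqrt m)$, and width $\mathcal O(\sqrt m)$ achieves any fixed accuracy below one (Cor. 5.3). For fixed $p$, the best advantage at width $d\ge4$ is $\Theta(\min\{1,d/\sqrt m\})$.

4. **Polynomial ReLU margins.** The ReLU margin of Huang and Li decays like $m^{-\Theta(m)}$. We improve this to $1/m$, with the same dependence on $p$ (Thm. 6.1).

## 2 Related work

**Modular addition in neural networks.** The task became a benchmark through the study of grokking (Power et al., 2022) and of the Fourier features found in trained models (Nanda et al., 2023; Zhong et al., 2023). Recent analyses of two-layer networks concentrate on learned features and training dynamics (He et al., 2026; Swaroop, 2026). For ReLU width as a function of both $m$ and $p$, the closest work, and the best lower bound we know of, is that of Huang and Li (2025).

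**Planks and hypercube slicing.** Our search for a point far from all activation boundaries starts from Bang's (1951) solution of the plank problem. Yehuda and Yehudayoff (2021) combined Bang's lemma with random rounding to bound the number of hyperplanes needed to slice all edges of the $n$-cube. That bound was improved by Klein (2023), by Sauermann and Xu (2025), and to $n^{1-o(1)}$ by Xie (2026). Wang and Zhang (2026) reach $\Omega(n/\log n)$, as reported by Tseng and Volberg (2026). A slicing bound alone supplies one unsliced edge. Our reduction needs almost all edges at one vertex to be unsliced, which Xie provides.

**Shallow circuits.** Anti-concentration of Littlewood–Offord type (Erdős, 1945) is a standard tool for threshold and ReLU circuits on Boolean inputs (Kane and Williams, 2016; Mukherjee and Basu, 2017). Our way of localizing it to an activation region is inspired by Kane (2014). The staircase in Thm. 4.1 is the folklore construction for symmetric functions, and we claim no novelty for that idea.

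## 3 Model setup

**Notation.** We identify $[p]=\{0,\dots,p-1\}$ with $\mathbb Z/p\mathbb Z$ and write $\nu$ for its uniform measure. We put $t_+=\max\{t,0\}$. Logarithms are natural unless a base is shown. The letters $c,C$ in bounds denote positive absolute constants.

**Task and data.** Let $m,p\ge2$. A sequence $z\in[p]^m$ is presented as its *bag* $x=\sum_je_{z_j}\in\mathbb Z^p$, and its label is $y(x)=\sum_jz_j\bmod p$. The set of bags is $\mathcal X_m$. Random inputs have independent uniform tokens.

**Model.** A ReLU network of width $d$ has scores
$$s^\theta(x)=V\,\mathrm{ReLU}(Wx+\beta)+\beta',\qquad W\in\mathbb R^{d\times p},\quad V\in\mathbb R^{p\times d}.$$
It predicts the class $h_\theta(x)$ of strictly largest score, and a tie counts as an error. We write $\mathrm{Acc}_m(\theta)=\mathbb P[h_\theta(X)=y(X)]$. The network is *exact* if $\mathrm{Acc}_m(\theta)=1$.

Our lower bounds allow both biases. Our constructions need neither, because on $\mathcal X_m$ the constant $1$ is the linear function $\sum_ax_a/m$. All results therefore apply to the bias-free model of Huang and Li.

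We write $w_i(a)=W_{i,a}$. The *pattern* of an input is the set of units with positive preactivation. On inputs with a common pattern, the scores are affine.

## 4 Expressivity of ReLU MLPs

Let $d^*(m,p)$ be the least width of an exact ReLU network. App. A outlines the arguments, and Apps. B and D contain the proofs.

**Theorem 4.1 (Exact realization at width $2m$).** *For all $m,p\ge2$, we have $d^*(m,p)\le2m$.*

**Theorem 4.2 (Width lower bound with sublogarithmic loss).** *Let $p_0$ be the least prime factor of $p$, and let $k=2\lfloor\log_2p_0\rfloor$. Then*
$$d^*(m,p)>\frac{m-4}{\sqrt k\,\bigl(16+3\sqrt{\log(50k)}\bigr)}.$$

**Theorem 4.3 (Width lower bound uniform in the modulus).** *For all $m,p\ge2$,*
$$d^*(m,p)\ge c\,m\,e^{-C\sqrt{\log m}}.$$

Thus $d^*(m,p)=m^{1+o(1)}$ uniformly in $p$, against width $2$ for sine networks. Table 1 compares the bounds.

**Table 1.** Bounds on the width of two-layer ReLU networks.

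| Setting | Huang and Li (2025) | This paper |
|---|---|---|
| Exact, upper bound | $64\,p\,m^{m/2+2}\,4.67^m$ | $2m$ |
| Exact, lower bound | $(m-p)/(p+2)$ | $\Omega(m/\sqrt{\log p\log\log p})$ |
| Exact, lower bound for all $p\ge m$ | vacuous | $m^{1-o(1)}$ |
| Accuracy $0.9$, any $p$ | no lower bound | $\Theta(\sqrt m)$ |

**Remark 4.4 (The remaining gap).** The exact bounds match up to a constant when $p_0$ is bounded. That case also follows by running the earlier path argument inside a subgroup. For large primes we do not prove $d^*(m,p)=\Theta(m)$. The gap is at most of order $\min\{\sqrt{\log p\log\log p},\,e^{C\sqrt{\log m}}\}$.

## 5 Approximation and length generalization

Allowing errors changes the exponent of $m$ from $1$ to $1/2$. The next two theorems are proved in App. C and App. B.1, respectively.

**Theorem 5.1 (Accuracy upper bound).** *Every ReLU network of width $d\ge1$ satisfies*
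$$\mathrm{Acc}_m(\theta)\le\frac1p+C\min\left\{\frac{pd}{\sqrt m},\ \Bigl(\frac d{\sqrt m}\Bigr)^{1/2}\right\}.$$

**Theorem 5.2 (Approximate realization).** *For every $d\ge4$, some ReLU network of width at most $d$ has accuracy at least $\frac1p+\frac1{60}\min\{1,d/\sqrt m\}$. For every $\varepsilon\in(0,1)$, some ReLU network of width $\mathcal O(\sqrt{m\log(2/\varepsilon)})$ has accuracy at least $1-\varepsilon$.*

These theorems have two immediate consequences.

**Corollary 5.3 (Tight width at constant accuracy).** *Fix $\varepsilon\in(0,1/4]$. For every $p$ and every target accuracy in $[1/p+\varepsilon,\,1-\varepsilon]$, the least width reaching the target is $\Theta(\sqrt m)$. The implied constants depend only on $\varepsilon$.*

**Corollary 5.4 (No length generalization).** *Every fixed ReLU network, with or without bias, satisfies $\mathrm{Acc}_m(\theta)\le1/p+\mathcal O(m^{-1/2})$ as $m\to\infty$.*

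**Remark 5.5.** Huang and Li (2025, Thm. 4.4) rule out an exact fit at two incongruent lengths for bias-free networks. With bias, the network of Thm. 4.1 fits all lengths up to $m$ at once. Cor. 5.4 is the obstruction that survives the addition of bias. By their Thm. 4.2, a biased sine network of width $2$ is exact at every length.

## 6 Margins in the overparameterized regime

The *normalized margin* of a bias-free ReLU network on $\mathcal X_m$ is
$$\bar\gamma=\frac{\min_x\bigl(s^\theta_{y(x)}(x)-\max_{q\ne y(x)}s^\theta_q(x)\bigr)}{\|V\|_2\,\|W\|_F}.$$
Huang and Li construct a network with $\bar\gamma=\Omega(p^{-1/2}m^{-1.5m-2.5}6.34^{-m})$ and attribute the decay in $m$ to their construction. The following theorem, proved in App. E, confirms this.

**Theorem 6.1 (Polynomial ReLU margin).** *There is an exact ReLU network of width $p(8m+1)$ with $\bar\gamma\ge1/(180\,m\sqrt p)$.*

For $n\ge17$ samples with $p>m$ and $n>m^2$, their margin bound gives population error $\widetilde{\mathcal O}(\bar\gamma^{-1}\sqrt{pm/n})$ with high probability. At our margin this becomes $\widetilde{\mathcal O}(p\,m^{3/2}/\sqrt n)$.

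## 7 Conclusion

The ReLU width of modular addition is governed by the length and depends little on the modulus. It is $m^{1+o(1)}$ for exact computation and $\Theta(\sqrt m)$ at constant accuracy, while two sine units suffice throughout. Two questions remain: whether $d^*(m,p)=\Theta(m)$ uniformly over primes, and whether the advantage in Thm. 5.1 is $\mathcal O(d/\sqrt m)$ uniformly in $p$.

## A Proof outlines

**Sublogarithmic loss (Thm. 4.2).**

1. **A small obstruction.** The binary expansion of $p_0$ gives $k$ nonzero tokens for which no affine classifier can handle four summands.
2. **A point far from all boundaries.** Bang's argument gives a real count vector far from every activation hyperplane.
3. **Rounding.** The same argument bounds the number of nearby hyperplanes independently of $d$. Random rounding therefore costs only a factor $\sqrt{\log k}$.

**Accuracy (Thm. 5.1).**

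1. **Two free tokens.** Given the label and the first $m-2$ tokens, each of the last two tokens is still uniform.
2. **Anti-concentration.** Those two tokens rarely change the pattern or the order of two given scores.
3. **Counting pairs.** If many labels can be predicted correctly from one prefix, then many pairs of scores must change order.

**Uniformity in $p$ (Thm. 4.3).**

1. **Sampling.** We embed a cube built from random token pairs and apply Xie's theorem.
2. **From edges to tokens.** A tournament argument gives a bag in which a large constant number of tokens can be replaced by almost arbitrary ones without changing the pattern.
3. **A robust obstruction.** This contradicts the anti-concentration bound for one affine function.

## B Proofs in expressivity

### B.1 Sawtooth constructions (Thms. 4.1 and 5.2)

Let $u=\sum_aa\,x_a$ be the integer sum of the tokens. For integers $j_0$ and $J\ge1$, define
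$$R=(u-j_0p)_+-\bigl(u-(j_0+J)p\bigr)_+-p\sum_{j=j_0+1}^{j_0+J}\bigl[(u-jp+1)_+-(u-jp)_+\bigr].$$
The bracket equals $\mathbf 1\{u\ge jp\}$. Hence $R=u\bmod p$ on the window $[j_0p,(j_0+J)p]$, and $R=0$ outside it.

The scores $s_q=2qR-q^2=R^2-(R-q)^2$ have their unique maximum at $q=R$. They use $2J+1$ distinct units for $R$ and one constant unit. This network of width $2J+2$ is correct whenever $u$ lies in the window or $y=0$.

*Proof of Thm. 4.1.* Take $j_0=0$ and $J=m$. Every $u$ lies in the window. Since $u\le mp-m$, the two units with $j=m$ vanish and can be deleted. ∎

*Proof of Thm. 5.2.* The label is uniform and $\operatorname{Var}u\le mp^2/12$. By Chebyshev's inequality,
$$\mathbb P\bigl[|u-\mathbb Eu|<p\sqrt m,\ y\ne0\bigr]\ge\tfrac12-\tfrac1{12}\ge\tfrac13.$$
This range of $u$ is covered by at most $2\sqrt m/J+2$ windows. One of them therefore gives accuracy at least $\frac1p+\frac1{12}\min\{1,J/\sqrt m\}$. Taking $J=\lfloor d/2\rfloor-1\ge d/5$ proves the first claim.

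For the second, choose $j_0$ so that the window contains the interval of radius $(J-1)p/2$ about $\mathbb Eu$. By Hoeffding's inequality, the error is at most $2\exp(-(J-1)^2/(2m))$. Take $J=1+\lceil\sqrt{2m\log(2/\varepsilon)}\rceil$. ∎

### B.2 Width lower bound with sublogarithmic loss (Thm. 4.2)

We use two lemmas.

**Lemma B.1 (Four-token obstruction).** *Let $p_0\ge2$. There is a set $T\subseteq(\mathbb Z/p_0\mathbb Z)\setminus\{0\}$ with $|T|\le2\lfloor\log_2p_0\rfloor$ and the following property. No function $t+\sum_{j=1}^4g(z_j)$ on $(T\cup\{0\})^4$ is positive on all tuples with sum $1$ and negative on all tuples with sum $0$.*

*Proof.* Let $K=\lfloor\log_2p_0\rfloor$ and $a_j=\lfloor p_0/2^j\rfloor$. Then $a_0\equiv0$, $a_K=1$, and $a_j=2a_{j+1}+b_j$ with $b_j\in\{0,1\}$. Put $T=\{\pm a_j:1\le j\le K\}$, and suppose that such a function exists.

Comparing $(1,0,0,0)$ with $(0,0,0,0)$ gives $g(1)>g(0)$. In particular, $g(b_j)\ge g(0)$.

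For $0\le j<K$, the tuple $(a_j,-a_j,1,0)$ has sum $1$, and $(a_{j+1},a_{j+1},b_j,-a_j)$ has sum $0$. Hence
$$g(a_j)+g(1)+g(0)>2g(a_{j+1})+g(b_j),$$
and so
$$g(a_j)-g(1)>2\bigl(g(a_{j+1})-g(1)\bigr).$$
Starting from $a_K=1$ and descending to $a_0\equiv0$ gives $g(0)>g(1)$, a contradiction. ∎

**Lemma B.2 (A lattice point far from all hyperplanes).** *For any $d$ affine hyperplanes in $\mathbb R^k$, there is a point $X\in\mathbb Z_{\ge0}^k$ at Euclidean distance greater than $4$ from each of them, with*
$$\|X\|_1\le d\sqrt k\,\bigl(16+3\sqrt{\log(50k)}\bigr).$$

*Proof.* Write the hyperplanes as $L_i(x)=\langle v_i,x\rangle+t_i=0$ with $\|v_i\|_2=1$. Put
$$\lambda=\sqrt{\tfrac12\log(50k)},\qquad\rho=4+\lambda,\qquad x^0=\rho\sum_i|v_i|,$$
where the absolute value is taken coordinatewise.

**A real point.** Let $(\sigma,x^*)$ maximize
$$\sum_i\sigma_iL_i(x)-\frac{\|x-x^0\|_2^2}{2\rho}$$
over $\{\pm1\}^d\times\mathbb R^k$. Optimality in $x$ gives $x^*=x^0+\rho\sum_i\sigma_iv_i$. Therefore $x^*\ge0$ and $\|x^*\|_1\le2\rho d\sqrt k$. Optimality in $\sigma$ gives $\sigma_iL_i(x^*)=|L_i(x^*)|=:\delta_i$.

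For any $u\in\mathbb R^k$,
$$|L_i(x^*-u)|=\delta_i-\sigma_i\langle v_i,u\rangle+2\bigl(\sigma_i\langle v_i,u\rangle-\delta_i\bigr)_+.$$
Compare the maximum with the value at $x^*-u$ under its best signs. The terms linear in $u$ cancel, leaving
$$\sum_i\bigl(\sigma_i\langle v_i,u\rangle-\delta_i\bigr)_+\le\frac{\|u\|_2^2}{4\rho}.\tag{1}$$
Taking $u=2\rho\sigma_iv_i$ shows that $\delta_i\ge\rho$ for every $i$.

**Few hyperplanes are nearby.** Fix $t>0$ and average (1) over $u\sim\mathcal N(0,9t^2I_k)$. By symmetry, each $i$ with $\delta_i\le t$ contributes at least $\frac12(3t\sqrt{2/\pi}-t)\ge t/2$. The right side has mean $9t^2k/(4\rho)$. Thus
$$\#\{i:\delta_i\le t\}\le5kt/\rho.\tag{2}$$

**Rounding.** Round the coordinates of $x^*$ independently to adjacent integers, preserving their means. Call the result $X$; it is nonnegative.

Suppose that $j\rho\le\delta_i<(j+1)\rho$, where $j\ge1$. Then $|L_i(X)|\le4$ requires $|\langle v_i,X-x^*\rangle|\ge j\lambda$. By Hoeffding's inequality, this has probability at most $2e^{-2j^2\lambda^2}\le2(50k)^{-j}$. By (2), there are at most $10kj$ such indices. Hence
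$$\mathbb P\bigl[\exists i:|L_i(X)|\le4\bigr]\le20k\sum_{j\ge1}j(50k)^{-j}<\tfrac12.$$
By Markov's inequality, $\|X\|_1\le4\rho d\sqrt k$ with probability at least $1/2$. Some outcome meets both requirements, and $4\rho\le16+3\sqrt{\log(50k)}$. ∎

*Proof of Thm. 4.2.* Identify $\mathbb Z/p_0\mathbb Z$ with the multiples of $p/p_0$ in $[p]$, and take $T$ from Lem. B.1. A bag in $\mathcal X_m$ supported on $T\cup\{0\}$ is determined by its counts on $T$. Each preactivation is an affine function of these counts.

Suppose an exact network violates the stated bound. Apply Lem. B.2 in $\mathbb R^T$ to the nonconstant preactivations. Since $|T|\le k$, we obtain counts $X$ with $\|X\|_1\le m-4$. Pad them with zero tokens to length $m-4$, and let $q$ be their sum modulo $p$.

Appending four tokens from $T\cup\{0\}$ moves the counts by Euclidean distance at most $4$. All these bags therefore have the same pattern, so $s^\theta_{q+p/p_0}-s^\theta_q$ is affine on them. Exactness gives this function the signs excluded by Lem. B.1. ∎

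## C Proofs in approximation

### C.1 Anti-concentration inside a region

For $g:[p]\to\mathbb R$ and a sequence $z$ of any length, write $g(z)=\sum_jg(z_j)$. Call $g$ *centered* if $\nu(g>0)\le\frac12$ and $\nu(g<0)\le\frac12$. Subtracting a median makes any function centered. Define
$$\tau_g(t)=\nu\bigl\{a:\ g(a)\ne0,\ 2|g(a)|\ge|t|\bigr\}.$$
If $a$ and $b$ lie outside this set, then $t+g(a)$ and $t+g(a)+g(b)$ have the same sign as $t$, where $\operatorname{sign}0=0$. So if $a,b$ are each uniform, with any joint law, then
$$\mathbb P\bigl[\operatorname{sign}(t+g(a)+g(b))\ne\operatorname{sign}t\bigr]\le2\tau_g(t).\tag{3}$$

In this subsection, $n\ge1$ and $Y$ is uniform on $[p]^{n-1}$.

**Lemma C.1 (Localized small-ball bound).** *Let $E\subseteq[p]^{n-1}$, and let $E'\subseteq[p]^n$ be invariant under permutations of positions. Suppose both have measure at most $\mu\in(0,1]$, and put $H=\log(e/\mu)$. Let $g$ be centered, let $\lambda>0$, and suppose $v=\nu(g\ge\lambda)>0$. Independently of $Y$, draw $a_+$ uniformly from $\{g\ge\lambda\}$ and $a$ uniformly from $[p]$. Then, for every $t$,*
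$$\begin{aligned}\tfrac15\,\mathbb P\bigl[Y\in E,\ |t+g(Y)|\le2\lambda\bigr]\le{}&3\mu\sqrt{\frac H{nv}}+\mathbb P[Y\in E,\ (Y,a_+)\notin E']\\&+2\,\mathbb P[Y\notin E,\ (Y,a)\in E'].\end{aligned}$$

*Proof.* If $H>nv$, the first term already exceeds $\mu$. So assume $H\le nv$. Five half-open intervals of length $\lambda$ cover a closed interval of length $4\lambda$. It therefore suffices to bound $\mathbb P[Y\in E,\ u-\lambda\le g(Y)<u]$ by the right side, for every real $u$.

Let $F(z)=\mathbf 1\{z\in E',\ g(z)\ge u\}$. Draw $a_-$ independently and uniformly from $\{g\le0\}$, a set of measure $v_-\ge1/2$. Pointwise,
$$\begin{aligned}F(Y,a_+)&\ge\mathbf 1\{Y\in E,\ g(Y)\ge u-\lambda\}-\mathbf 1\{Y\in E,\ (Y,a_+)\notin E'\},\\F(Y,a_-)&\le\mathbf 1\{Y\in E,\ g(Y)\ge u\}+\mathbf 1\{Y\notin E,\ (Y,a_-)\in E'\}.\end{aligned}$$
The law of $a_-$ has density at most $2$ with respect to $\nu$. After subtracting, it remains to prove
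$$D:=\mathbb E[F(Y,a_+)-F(Y,a_-)]\le3\mu\sqrt{H/(nv)}.$$

Define $\chi=\mathbf 1\{g\ge\lambda\}/v-\mathbf 1\{g\le0\}/v_-$ on $[p]$, and let $Z$ be uniform on $[p]^n$. Since $F$ is symmetric,
$$D=\mathbb E[F(Z)\chi(Z_n)]=\tfrac1n\,\mathbb E[F(Z)\chi(Z)].$$
On a single token, $\chi$ has mean zero, is at most $1/v$, and has second moment at most $2/v$. The inequality $e^x\le1+x+x^2$ for $x\le1$ thus gives $\mathbb Ee^{s\chi(Z)}\le e^{2ns^2/v}$ for $0<s\le v$.

Let $\varphi=\mathbb EF(Z)\le\mu$; we may assume $\varphi>0$. Jensen's inequality, conditional on $F(Z)=1$, yields
$$D\le\frac{\varphi\log(1/\varphi)}{ns}+\frac{2s\varphi}v\le\mu\Bigl(\frac H{ns}+\frac{2s}v\Bigr).$$
The second step uses that $x\log(e/x)$ increases on $(0,1]$. Take $s=\sqrt{Hv/n}\le v$. ∎

**Lemma C.2 (One affine function).** *For centered $g$ and any $t$, the variable $\alpha=\tau_g(t+g(Y))$ satisfies $\mathbb E\alpha\le\mathbb E\alpha^{3/4}\le66/\sqrt n$.*

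*Proof.* Fix $u\in(0,1)$ such that $\alpha>u$ is possible. Let $\lambda$ be the largest nonzero value of $|g|$ with $\nu(|g|\ge\lambda)>u$. Then $\alpha>u$ implies $|t+g(Y)|\le2\lambda$.

After negating $g$ and $t$ if necessary, $\nu(g\ge\lambda)>u/2$. Lem. C.1, with $E$ and $E'$ the whole spaces, gives $\mathbb P[\alpha>u]\le22/\sqrt{nu}$. Since $0\le\alpha\le1$,
$$\mathbb E\alpha\le\mathbb E\alpha^{3/4}\le\int_0^1\tfrac34u^{-1/4}\,\frac{22}{\sqrt{nu}}\,du=\frac{66}{\sqrt n}.\qquad∎$$

### C.2 Accuracy upper bound (Thm. 5.1)

Set $n=m-1$, so that $Y$ has $m-2$ tokens. Center each $w_i$ and adjust $\beta_i$ so that the network is unchanged at length $m$. For a sequence $z$ of any length, put $\pi(z)=\{i:\beta_i+w_i(z)>0\}$. Let $\alpha_i=\tau_{w_i}(\beta_i+w_i(Y))$.

Fix distinct classes $q,q'$. For each set $A$ of units, there are a real $t_A$ and a centered $g_A$ such that $s^\theta_q-s^\theta_{q'}=t_A+g_A(z)$ on all length-$m$ sequences with pattern $A$. Define
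$$\Gamma_{q,q'}(Y)=\tau_{g_A}\bigl(t_A+g_A(Y)\bigr),\qquad\text{where }A=\pi(Y).$$

**Lemma C.3 (Score differences are rarely small).** *For $d\ge1$, we have $\mathbb E\,\Gamma_{q,q'}(Y)\le Cd/\sqrt m$.*

*Proof.* For a uniform token $b$, the expectation equals
$$\sum_A\mathbb E_b\Bigl[\mathbf 1\{g_A(b)\ne0\}\ \mathbb P_Y\bigl[\pi(Y)=A,\ |t_A+g_A(Y)|\le2|g_A(b)|\bigr]\Bigr].$$
We bound the part with $g_A(b)>0$. The other part follows by negating every $g_A$ and $t_A$.

Apply Lem. C.1 with $\lambda=g_A(b)$, taking $E$ and $E'$ to be $\{\pi=A\}$ at lengths $n-1$ and $n$. Let $\mu_A$ be the larger of their measures, and omit any $A$ with $\mu_A=0$. Then $\sum_A\mu_A\le2$.

Write $v_A(b)=\nu(g_A\ge g_A(b))$. Since $\mathbb P_b[v_A(b)\le u]\le u$ for all $u\ge0$,
$$\mathbb E_b\,v_A(b)^{-1/2}\le2,\qquad\mathbb E_b\,v_A(b)^{-3/4}\le4.\tag{4}$$
We sum the three terms of Lem. C.1 separately.

**Interior terms.** Concavity gives $x\log(e/x)\le xd\log2+2^{-d}$. There are at most $2^d$ patterns, so $\sum_A\mu_A\log(e/\mu_A)\le2(d+1)$. By (4) and Cauchy–Schwarz, these terms total at most $12\sqrt{(d+1)/n}$.

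**Leaving a region.** Fix $Y$ and $b$, and let $A=\pi(Y)$. Unit $i$ changes state only if the appended token lies in a set of measure $\alpha_i$. For $a_+$, this has probability at most
$$\min\{1,\alpha_i/v_A(b)\}\le\bigl(\alpha_i/v_A(b)\bigr)^{3/4}.$$
By (4) and Lem. C.2, these terms total at most $4\sum_i\mathbb E\alpha_i^{3/4}\le264\,d/\sqrt n$.

**Entering a region.** These terms total at most $2\,\mathbb P[\pi(Y,a)\ne\pi(Y)]\le2\sum_i\mathbb E\alpha_i\le132\,d/\sqrt n$.

Adding the three bounds and using $n\ge m/2$ proves the lemma. ∎

*Proof of Thm. 5.1.* Let $a$ be a fresh uniform token. For $q\in[p]$, let $Z_q=(Y,a,b)$, where $b$ is chosen to make the sum $q$. Then $Z_q$ is a uniform input with label $q$. Given $Y$, both $a$ and $b$ are uniform. Put
$$f_q(Y)=\mathbb P_a\bigl[h_\theta(Z_q)=q,\ \pi(Z_q)=\pi(Y)\bigr].$$
By (3) and Lem. C.2,
$$\mathrm{Acc}_m(\theta)\le\frac{132\,d}{\sqrt n}+\frac1p\,\mathbb E\sum_qf_q(Y).\tag{5}$$

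Fix $Y$ and a pair $q\ne q'$, and let $A=\pi(Y)$. If $t_A+g_A(Y)\le0$, the event defining $f_q$ requires this quantity to change sign when the last two tokens are added. Otherwise, the event defining $f_{q'}$ requires it. By (3),
$$\min\{f_q,f_{q'}\}\le2\,\Gamma_{q,q'}(Y).$$

Sort the values as $1\ge f_{(1)}\ge\dots\ge f_{(p)}$, and set
$$S=\sum_{j\ge2}f_{(j)},\qquad M=\sum_{q<q'}\min\{f_q,f_{q'}\}=\sum_j(j-1)f_{(j)}.$$
Then $S\le M$ and $S^2\le2\sum_{2\le i\le j}f_{(i)}f_{(j)}\le2M$.

Write $\delta=d/\sqrt m$; we may assume $\delta\le1$. Lem. C.3 gives $\mathbb EM\le Cp^2\delta$, so $\mathbb ES/p\le C\min\{p\delta,\sqrt\delta\}$. Finally, $\sum_qf_q\le1+S$ and $\delta\le\min\{p\delta,\sqrt\delta\}$. Substituting in (5) proves the theorem. ∎

## D A lower bound uniform in the modulus

We use three external results. A hyperplane *slices* an edge if the endpoints lie strictly on opposite sides of it.

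**Theorem D.1 (Xie, 2026, in the form given in the abstract and proved in §5).** *There are a constant $C_0>0$ and a sequence $\eta_n\to0$ such that the following holds for all large $n$. For any family of at most $n\,e^{-C_0\sqrt{\log n}}$ hyperplanes, some vertex of $\{\pm1\}^n$ has at most $\eta_nn$ sliced incident edges.*

**Theorem D.2 (Vapnik and Chervonenkis, 1971).** *Suppose a family of sets cuts out at most $\Pi(j)$ subsets of any $j$ points. Take $n\ge2/\varepsilon^2$ independent samples. With probability at least $1-4\Pi(2n)e^{-n\varepsilon^2/8}$, every set in the family has empirical frequency within $\varepsilon$ of its probability.*

**Theorem D.3 (Landau, 1953).** *Every finite tournament has a vertex that reaches every other vertex by a directed path of length at most two.*

*Proof of Thm. 4.3.* Fix the absolute constants $r=10^5$, $R=3r$ and $\zeta=1/(8r)$. Choose an integer $N\ge2$ with $(1-\zeta)^{N-1}\le1/(4N)$, and put
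$$\eta=\frac1{32N^2},\qquad\varepsilon=\frac1{1000N^2},\qquad n=\lfloor m/R\rfloor.$$
Suppose an exact network has width $d\le ne^{-C_0\sqrt{\log n}}$. We derive a contradiction once $m$ exceeds an absolute constant. Smaller $m$ are covered by $d^*\ge1$ after decreasing $c$.

Subtract a small positive constant from each preactivation. Since $\mathcal X_m$ is finite, this gives affine functions $L_i$ that never vanish on $\mathcal X_m$ and are positive exactly where unit $i$ is active.

**Step 1: A representative sample.** For $\sigma\in\{\pm1\}^d$ and $\gamma\in(0,\infty)^d$, define a reflexive relation on tokens by
$$a\to b\quad\Longleftrightarrow\quad\sigma_i\bigl(w_i(b)-w_i(a)\bigr)>-\gamma_i/R\quad\text{for all }i.$$
Call a pair $(a,b)$ *joined* if $a\to b$ or $b\to a$. Consider two families of subsets of $[p]^2$:

- the sets of joined pairs, over all $\sigma$ and $\gamma$;
- the sets $O\times O$ with $O=\{a:\sigma_iw_i(a)<t_i\text{ for all }i\}$, over all $\sigma$ and $t\in\mathbb R^d$.

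On $j$ pairs, each real parameter is compared with at most $2j$ numbers. Together the families therefore satisfy $\Pi(j)\le2(4j+2)^d$.

Since $d\log n=o(n)$, Thm. D.2 provides pairs $(a_1,b_1),\dots,(a_n,b_n)$ on which all these sets have frequency within $\varepsilon$ of their measure. The required size of $n$ does not depend on $p$.

**Step 2: Most pairs are joined.** Map $\{\pm1\}^n$ affinely into $\mathcal X_m$ by letting coordinate $j$ choose between $R$ copies of $a_j$ and $R$ copies of $b_j$. Pad with zero tokens.

Apply Thm. D.1 to those $L_i$ that are nonconstant on this cube, and let $x$ be the bag of the resulting vertex. From now on, use the relation with $\sigma_i=\operatorname{sign}L_i(x)$ and $\gamma_i=|L_i(x)|$.

If edge $j$ at this vertex is unsliced, exchanging its $R$ copies preserves every sign. The pair $(a_j,b_j)$ is then joined. By Step 1, for large $n$ the joined pairs have measure at least $1-\eta_n-\varepsilon\ge1-\eta$.

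**Step 3: A token that reaches most others.** Let $T(b)$ be the set of tokens reachable from $b$ in at most two steps.

Among $N$ independent uniform tokens, every two are joined with probability at least $1-N^2\eta\ge1/2$. On this event, Thm. D.3 gives one that reaches all the others in at most two steps. By symmetry,
$$\mathbb E_b\,\nu(T(b))^{N-1}\ge\frac1{2N}.$$
By the choice of $N$, the set $K=\{b:\nu(T(b))\ge1-\zeta\}$ has measure $\kappa\ge1/(4N)$.

The pairs $(a,b)\in K^2$ with $a\to b$ have measure at least $(\kappa^2-\eta)/2\ge\kappa^2/4$. So for some $b^*\in K$, the set $O=\{a:a\to b^*\}$ has measure at least $\kappa/4\ge1/(16N)$.

The set $O\times O$ belongs to the second family of Step 1 and has measure greater than $\varepsilon$. It therefore contains a sampled pair. Whichever token of that pair the vertex selects, $x$ contains $R$ copies of some $a^*\in O$.

Put $T=T(b^*)$. Every $a\in T$ is reachable from $a^*$ in at most three steps, so
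$$\sigma_i\bigl(w_i(a)-w_i(a^*)\bigr)>-3\gamma_i/R=-\gamma_i/r\quad\text{for all }i.$$
Replacing $r$ copies of $a^*$ in $x$ by any $z\in T^r$ thus leaves the pattern unchanged.

**Step 4: Contradiction.** Let $q$ be the sum of the other $m-r$ tokens. On $T^r$, the difference $s^\theta_q-s^\theta_{q+1}$ equals $G(z)=t+g(z)$ for some real $t$ and centered $g:[p]\to\mathbb R$. By exactness, on $T^r$ it is positive when $z$ has sum $0$ and negative when $z$ has sum $1$.

Let $Z_0$ and $Z_1$ be uniform sequences in $[p]^r$ with sums $0$ and $1$. Every coordinate is uniform, so each sequence lies in $T^r$ with probability at least $1-r\zeta=7/8$. Therefore
$$\mathbb P[G(Z_0)>0]+\mathbb P[G(Z_1)<0]\ge\tfrac74.$$

Couple $Z_0$ and $Z_1$ so that they share their first $r-2$ tokens $Y$. Given $Y$, at least one of the two events requires $t+g(Y)$ to change sign when the last two tokens are added. By (3) and Lem. C.2, the same sum of probabilities is at most
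$$1+2\,\mathbb E\,\tau_g\bigl(t+g(Y)\bigr)\le1+\frac{132}{\sqrt{r-1}}<\frac32.$$
This contradiction proves the theorem. ∎

## E High-margin ReLU construction

We keep the Fourier output layer of Huang and Li, but approximate each Fourier mode by a spline in one variable.

*Proof of Thm. 6.1.* For $\xi\in[p]$, let $t_\xi(x)=\sum_a\{\xi a/p\}\,x_a$, where braces denote the fractional part. Then $t_\xi\in[0,m]$ and $t_\xi\equiv\xi y(x)/p\pmod1$.

Let $\phi$ and $\psi$ be the piecewise-linear interpolants of $\cos2\pi t$ and $\sin2\pi t$ on $[0,m]$, with knots at multiples of $1/8$. Their errors are at most $4\pi^2/(8\cdot64)<1/12$.

Each is a linear combination of the $8m+1$ functions $1$ and $(t-j/8)_+$ for $0\le j<8m$. The initial slope is at most $2\pi$ in absolute value, and each change of slope is at most $4\pi^2/8$. So all coefficients have absolute value at most $7$.

Define
$$s_q(x)=\sum_{\xi\in[p]}\Bigl[\cos\tfrac{2\pi\xi q}p\,\phi(t_\xi(x))+\sin\tfrac{2\pi\xi q}p\,\psi(t_\xi(x))\Bigr].$$
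With exact sines and cosines, this would equal $p\,\mathbf 1\{q=y(x)\}$. Each score has error at most $p/6$, so the unnormalized margin is at least $p/2$.

The first layer has $p(8m+1)\le9pm$ rows. Their entries are $\{\xi a/p\}-j/(8m)$ or $1/m$, and all lie in $[-1,1]$. Hence $\|W\|_F\le3p\sqrt m$.

The second layer factors as $V=UB$. Here $U\in\mathbb R^{p\times2p}$ contains the sine and cosine columns and satisfies $UU^\top=pI$. The matrix $B$ is block diagonal, with $2\times(8m+1)$ blocks of spline coefficients. Therefore $\|V\|_2\le\sqrt p\cdot7\sqrt{18m}\le30\sqrt{pm}$, and
$$\bar\gamma\ge\frac{p/2}{3p\sqrt m\cdot30\sqrt{pm}}=\frac1{180\,m\sqrt p}.\qquad∎$$
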